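# Bounding State Error in Predictive Robot Programming: A Shorter Proof and a Stronger Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot-programming system can predict a user's next move only if its model reflects what the user does. Dixon, Dolan, and Khosla (2004) learn such a model by state merging, and their main theorem bounds the probability that a state of the user's hidden Markov model is recovered to within a given tolerance. This paper proves that theorem from the definitions, with the same hypotheses, the same constants, and the same strict inequality. The proof rests on the observation that a single good task guarantees recovery, whatever the other tasks contain. It needs no auxiliary lemmas and does not condition on the number of visits to the state. It also shows that, whenever the original bound is positive, the probability of recovery tends to one exponentially fast.

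## 1 Introduction

Robot programs are repetitive. Predictive Robot Programming (Dixon et al., 2004) exploits this by fitting a Continuous-Density Hidden Markov Model (CDHMM) to the positions, or *waypoints*, of finished tasks. The model then suggests waypoints for the task in progress.

The main guarantee for the method is Theorem 6 of that paper. Suppose that $M$ tasks are drawn from an unknown target CDHMM, which occupies the state $q_*$ at time $n$ with probability $p_*$. The theorem says that the learned model has a state close to $q_*$, reachable at time $n$, with probability greater than

$$\big(1-(1-p_*)^M\big)(1-r),$$

where $r$ is a normalized variance of the waypoints emitted by $q_*$.

The original proof estimates the two factors separately and joins them by conditioning. The proof given here uses one event per task. If that event has probability $h$, then recovery has probability at least $1-(1-h)^M$. The product above is a weakening of this expression, obtained by comparing two geometric sums.

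Section 2 credits earlier work. Section 3 describes the model and the algorithm, gives the proof (Section 3.3), and compares it with the original. Section 4 concludes.

## 2 Related Work

The closest work is Dixon et al. (2004), to whom the algorithm, the notion of recovery, and the product bound are due. I know of no proof of their theorem other than their own. Two of its ideas are kept here: a triangle inequality through an observed waypoint, and a second-moment estimate for that waypoint. The estimate is obtained below by the classical device behind Chebyshev's inequality, which compares an indicator with a quadratic.

The probabilistic viewpoint is borrowed from nearest-neighbor theory. Cover and Hart (1967) prove convergence of the nearest neighbor by noting that $M$ independent samples all miss a ball of mass $h$ with probability $(1-h)^M$. Their argument applies here because the algorithm keeps a node mean near every waypoint it has seen. Similar threshold rules appear in leader clustering (Hartigan, 1975) and in BIRCH (Zhang et al., 1996).

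Other guarantees in this area concern different estimators. Ron et al. (1998) analyze state merging for acyclic automata over a finite alphabet. Pham et al. (2026) give recovery rates for the maximum-likelihood estimator of a Gaussian HMM. No result from any of these papers is assumed below.

## 3 The Learning Algorithm

### 3.1 Representing Tasks

A waypoint is a vector in $\mathbb{R}^d$, with $d=7$ in the robotic application. Distances are measured in the norm $\|\boldsymbol{x}\|_{\boldsymbol{C}}=(\boldsymbol{x}^{\mathsf T}\boldsymbol{C}\boldsymbol{x})^{1/2}$, where $\boldsymbol{C}$ is a fixed symmetric positive definite matrix.

A CDHMM is a finite Markov chain $c_0,c_1,\ldots$ together with a probability density function (pdf) on $\mathbb{R}^d$ for each state. It generates a *task* $\boldsymbol{x}_0,\ldots,\boldsymbol{x}_N$ of length $N$ by drawing each $\boldsymbol{x}_k$ from the pdf of $c_k$.

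A state is at *depth* $n$ if it can be reached from a state of positive initial probability by $n$ transitions of positive probability. As in Dixon et al. (2004), a state may have several depths.

### 3.2 Learning Algorithm Overview

For a nonempty multiset $\mathcal{V}$ of waypoints, write $\langle\mathcal{V}\rangle$ for its sample mean and define its *scatter* as

$$\mu(\mathcal{V})=\sum_{\boldsymbol{x}\in\mathcal{V}}\|\boldsymbol{x}-\langle\mathcal{V}\rangle\|_{\boldsymbol{C}}^2. \tag{1}$$

The learner builds a graph in which each node $v$ stores a multiset $\mathcal{V}_v$, and then converts the graph to a CDHMM.

**Algorithm** `Learn-Structure`, with threshold $\epsilon\ge0$. Start with no nodes, and process each waypoint $\boldsymbol{x}$ of each of the $M$ tasks in order:

1. If some node $v$ satisfies $\mu(\mathcal{V}_v\cup\{\boldsymbol{x}\})\le\epsilon$, store $\boldsymbol{x}$ in a node minimizing this quantity. Otherwise, store $\boldsymbol{x}$ alone in a new node.
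2. Let $w$ be the node that received $\boldsymbol{x}$. If $\boldsymbol{x}$ begins its task, increment the initial count $g_w$. Otherwise, increment the edge count $f_{v\to w}$, where $v$ received the preceding waypoint.

**Function** `graph-to-HMM`. Turn each node $v$ into a state with initial probability $g_v/M$, transition probabilities $f_{v\to w}/|\mathcal{V}_v|$, and any pdf whose mean is $\langle\mathcal{V}_v\rangle$.

### 3.3 Bounding State Error

A target state counts as recovered when the learned model can produce nearly the same mean waypoint at the same time step.

**Definition 1** (Dixon et al., 2004). *Let $q_*$ be a state of $\boldsymbol{\lambda}^*$ at depth $n$ whose pdf has mean $\boldsymbol{u}$. A model $\widehat{\boldsymbol{\lambda}}$ $\gamma$-represents $q_*$, written $\widehat{\boldsymbol{\lambda}}\xrightarrow{\gamma}q_*$, if it has a state at depth $n$ whose mean $\boldsymbol{m}$ satisfies $\|\boldsymbol{m}-\boldsymbol{u}\|_{\boldsymbol{C}}<\gamma$.*

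The outer inequality in the following statement is Theorem 6 of Dixon et al. (2004). The middle term is the strengthening.

**Theorem 1.** *Let $\widehat{\boldsymbol{\lambda}}$ be the output of* `Learn-Structure` *and* `graph-to-HMM`*, run with threshold $\epsilon\ge0$ on $M\ge1$ iid tasks of length at least $n$ from a CDHMM $\boldsymbol{\lambda}^*$. Let $q_*$ be a state of $\boldsymbol{\lambda}^*$ with $p_*=\Pr\{c_n=q_*\}>0$, whose pdf has finite mean $\boldsymbol{u}$ and finite covariance $\boldsymbol{\Sigma}$. For $\gamma>\sqrt\epsilon$, put*

$$t=\gamma-\sqrt\epsilon,\qquad r=\frac{\operatorname{tr}[\boldsymbol{C}\boldsymbol{\Sigma}]}{t^2},\qquad h=\Pr\{c_n=q_*\text{ and }\|\boldsymbol{x}_n-\boldsymbol{u}\|_{\boldsymbol{C}}<t\}.$$

*Then*

$$\Pr\{\widehat{\boldsymbol{\lambda}}\xrightarrow{\gamma}q_*\}\;\ge\;1-(1-h)^M\;>\;\big(1-(1-p_*)^M\big)(1-r).$$

*Proof.* Suppose that some task has $\|\boldsymbol{x}_n-\boldsymbol{u}\|_{\boldsymbol{C}}<t$. The nodes storing its waypoints $\boldsymbol{x}_0,\ldots,\boldsymbol{x}_n$ form a walk with positive initial and edge counts, so the last of them is at depth $n$. Let $\boldsymbol{m}$ be the final mean of that node. Step 1 never lets a scatter exceed $\epsilon$, and $\|\boldsymbol{x}_n-\boldsymbol{m}\|_{\boldsymbol{C}}^2$ is one term of the node's final scatter. Hence $\|\boldsymbol{m}-\boldsymbol{u}\|_{\boldsymbol{C}}<\sqrt\epsilon+t=\gamma$. Failure therefore requires all $M$ independent tasks to miss the event defining $h$, which gives the first inequality.

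For the second, observe that

$$\mathbf{1}\{\|\boldsymbol{x}-\boldsymbol{u}\|_{\boldsymbol{C}}<t\}>1-\|\boldsymbol{x}-\boldsymbol{u}\|_{\boldsymbol{C}}^2/t^2$$

outside the null set where $\|\boldsymbol{x}-\boldsymbol{u}\|_{\boldsymbol{C}}\in\{0,t\}$. Since $\|\boldsymbol{y}\|_{\boldsymbol{C}}^2=\operatorname{tr}[\boldsymbol{C}\boldsymbol{y}\boldsymbol{y}^{\mathsf T}]$, integrating against the pdf of $q_*$ gives $h/p_*>1-r$. As $0\le h\le p_*$,

$$1-(1-h)^M=h\sum_{k=0}^{M-1}(1-h)^k\;\ge\;h\sum_{k=0}^{M-1}(1-p_*)^k=\frac{h}{p_*}\big(1-(1-p_*)^M\big)>(1-r)\big(1-(1-p_*)^M\big).\qquad\square$$

### 3.4 Discussion of Results

The original proof is itself short, and the simplification consists of removing two of its parts.

- **The conditioning.** The original introduces the number of tasks that visit $q_*$ at time $n$, and applies Chebyshev's inequality conditionally on that number being positive. Writing this step in full requires selecting one of a random number of visits and checking its conditional distribution. Here, every probability estimate concerns a single task, and the tasks are combined by independence alone.
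- **The supporting theory.** The original invokes the $\epsilon$-compactness of the learned graph (its Theorem 3). That theorem rests on a monotonicity lemma (Lemma 2), which rests on a lemma stated without proof (Lemma 1). Only the easy half of compactness matters, and it is just the test in Step 1.

The remaining second-moment step cannot be avoided. Take a one-state target, $\epsilon=0$, $n=0$, and one task with one waypoint. The learned mean is then that waypoint, and the original theorem is exactly the multivariate Chebyshev inequality for a pdf. With $M$ such tasks, the learned means are the $M$ waypoints, so the first inequality of Theorem 1 is an equality.

The existence of a pdf, which is part of the definition of a CDHMM, is used only for strictness. For arbitrary observation distributions with finite covariance, the same proof works with $\ge$ in place of $>$. Strictness can fail in that wider setting: for a single state emitting a constant, all three terms in Theorem 1 equal one.

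The middle term also changes how the result should be read. The product bound levels off at $1-r$ as $M$ grows, and Dixon et al. (2004) associate this limit with an "inherent" error rate. The limit belongs to the bound and not to the algorithm. Whenever the product bound is positive, that is, whenever $r<1$, the proof gives

$$\Pr\{\widehat{\boldsymbol{\lambda}}\xrightarrow{\gamma}q_*\}>1-\big(1-p_*(1-r)\big)^M\ge1-e^{-Mp_*(1-r)}. \tag{2}$$

For example, with $p_*=0.05$, $r=0.5$, and $M=200$, the product bound is below $0.5$, while Equation 2 guarantees a probability above $0.99$.

## 4 Conclusions

The state-error theorem of Predictive Robot Programming is a nearest-neighbor statement. Every waypoint stays within $\sqrt\epsilon$ of the mean of a state at the right depth, so one waypoint near the target mean is enough. This gives the full theorem in two paragraphs and replaces its error floor by exponential decay. Like the original, the result concerns the existence of an accurate state, and makes no claim about spurious states or the accuracy of the learned transition probabilities.
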